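# Temporal Reasoning with Unknown Nested Scales: A Dichotomy for Languages Containing the Basic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-scale qualitative temporal reasoning in which the scales are variables. The scales are nested, but neither their number nor their order is given. We consider all finite sets of qualitative relations on points and scales, of any arity, that contain the basic relations "before at scale $g$" and "simultaneous at scale $g$". We prove that satisfiability is always in P or NP-complete, and we give a finite test that separates the two cases. We also determine, assuming P ≠ NP, the largest tractable set of Allen relations containing the basic ones in this setting. It has 230 elements. In particular, the ORD-Horn class, which is tractable over a given chain of scales, becomes NP-complete.

## 1 Introduction

Qualitative temporal reasoning describes events by their relative positions instead of their dates. A central task of the field is to determine which sets of relations can be handled in polynomial time. At a single scale the answer is known, both for the subalgebras of Allen's algebra (Allen 1983; Nebel and Bürckert 1995) and for point relations of any arity (Bodirsky and Kára 2010a).

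Temporal information often comes at several precisions, and two events may be simultaneous for one observer and successive for another (Euzenat 2001). The precision of a statement is itself often unknown. The *qualitative scales* of Cohen-Solal, Bouzid and Niveau (2015) therefore treat scales as unknowns.

Cohen-Solal (2026) shows that the point algebra and the ORD-Horn class remain tractable for qualitative scales that form a given chain. He observes that scale variables lead to ternary relations, which the multi-algebra framework (Cohen-Solal, Niveau and Bouzid 2026) does not cover, and he avoids them by a transfer from a model with fixed scales. This transfer needs the order of the scales. It does not apply when the reasoner must find out which of two sources is the more precise.

In this article, we classify the complexity of reasoning when this order is unknown. Scales are assumed to be nested, and relations cannot name a particular scale.

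1. Every finite language of qualitative relations that contains the two basic point relations is in P or NP-complete (Theorem 16). It is in P if it lies in one of 106 explicit classes, and NP-complete otherwise. A relation may involve any number of points and scales, and may compare the scales at which pairs of points become distinguishable.
2. The dichotomy extends to intervals that can shrink to points, for languages that contain *meets* and can state whether an interval has shrunk (Corollary 17).
3. A set of Allen relations containing the basic ones is in P if it lies in a certain class of 230 relations, and NP-complete otherwise (Theorem 18). The relation "does not start" is already enough for hardness.

The closest earlier algorithm is due to Davis (1999). It solves order-of-magnitude comparisons of distances, possibly with precedence constraints, by building a tree from coarse to fine, as Aho et al. (1981) do for ancestor constraints. Our algorithm follows this scheme. It handles scales by adapting the free sets and contractions of Bodirsky and Kára (2010a; 2010b), and binary splits by Boolean constraints, as in the classification of phylogeny problems (Bodirsky, Jonsson and Pham 2017). These classifications, like the one for products of time lines (Bodirsky et al. 2024), do not cover scale variables. Our main task is to prove that the greedy scheme works for every language with the basic relations that is not NP-hard for algebraic reasons.

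Section 2 collects the results we use. Section 3.1 gives the semantics, and Section 3.2 defines the tractable classes. Section 3.3 proves the algorithm complete for them. Section 3.4 shows that there are no other cases. Section 3.5 derives the classifications.

## 2 Background

In this section, we review interval relations, scales, and the algebraic tools used below.

### 2.1 Qualitative Reasoning

An Allen relation between intervals $I=[I^-,I^+]$ and $J=[J^-,J^+]$ is a union of some of the 13 basic relations. We view it as a set of weak orders on the four endpoints. It is *pointisable* if it is defined by a conjunction of atoms $\le$ and $\ne$. It is *ORD-Horn*, or preconvex, if it is defined by clauses made of atoms $\neq$ and at most one atom $\le$ or $=$. Counting the empty relation, there are 188 pointisable and 868 ORD-Horn relations. The basic relations together with any relation outside ORD-Horn have an NP-complete satisfiability problem (Nebel and Bürckert 1995).

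### 2.2 Multi-Scale Qualitative Reasoning

A *scale* $g$ partitions the time line into intervals, called *granules*. We write $x=_g y$ if $x$ and $y$ lie in the same granule, and $x<_g y$ if the granule of $x$ comes first. These are the *basic relations*. The relations $\le_g$ and $\ne_g$ have the obvious meaning. Scales are *nested* if, of any two, one refines the other. We write $g<h$ when $g$ is strictly coarser than $h$.

### 2.3 Algebraic Framework

For a structure $\Gamma$, $\mathrm{CSP}(\Gamma)$ is the satisfiability problem for networks over its relations. A *polymorphism* is an operation that preserves these relations, and an *endomorphism* is a unary polymorphism. A *pp-definition* uses only atoms, conjunction and existential quantification. We use pp-constructions (Barto, Opršal and Pinsker 2018) only through Theorems 1 and 2 and one further fact: if a structure of pp-definable relations on a pp-definable subset of $\Gamma$ pp-constructs the triangle $K_3$, then so does $\Gamma$.

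**Theorem 1.** *Let $\Gamma$ be a countable $\omega$-categorical structure.*

(a) *A relation is pp-definable in $\Gamma$ if and only if all polymorphisms preserve it* (Bodirsky and Nešetřil 2006).

(b) *If $\Gamma$ has finite signature and pp-constructs $K_3$, then $\mathrm{CSP}(\Gamma)$ is NP-hard* (Barto, Opršal and Pinsker 2018).

(c) *If $\Gamma$ does not pp-construct $K_3$, it is homomorphically equivalent to a structure $\Delta$ whose endomorphisms agree with automorphisms on finite sets, and which has a pseudo-Siggers polymorphism $p$. This means that*
$$\alpha\, p(x,y,x,z,y,z)=\beta\, p(y,x,z,x,z,y)$$
*for some endomorphisms $\alpha,\beta$* (Barto and Pinsker 2020).

(d) *Let $H$ be an extremely amenable permutation group on a countable set $D$, let $G=\mathrm{Aut}(\Gamma)$, and let $f\colon D\to\Gamma$. The pointwise closure of $GfH$ contains a canonical function, that is, one sending tuples in the same $H$-orbit to tuples in the same $G$-orbit* (Bodirsky and Pinsker 2021, Theorem 5).

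By *compactness* we mean the usual application of König's lemma to the finitely many orbits of $n$-tuples.

### 2.4 Single-Scale Languages

A *temporal relation* is a relation that is first-order definable in $(\mathbb Q,<)$. Whether a binary operation preserves it depends only on the weak order that the operation induces on $\mathbb Q^2$. We need five such orders.

- $\min$, $\mathrm{mi}$ and $\mathrm{mx}$ first compare pairs by their smaller entry. The pairs with smaller entry $a$ consist of $(a,a)$ and two half-lines. The operation $\min$ ties all of them. The operation $\mathrm{mi}$ has three classes: $(a,a)$, then one half-line, then the other. The operation $\mathrm{mx}$ ties the two half-lines and puts $(a,a)$ after them.
- $\mathrm{pp}$ lists the pairs $(a,b)$ with $a\le0$ according to $a$, and then those with $a>0$ according to $b$. The operation $\mathrm{ll}$ does the same and breaks ties by the other entry.

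The *dual* of an operation $o$ is $-o(-x,-y)$.

**Theorem 2** (Bodirsky and Kára 2010a; Bodirsky 2021, Chapter 12). *Let $\Theta$ be a set of temporal relations containing $<$. If $\Theta$ does not pp-construct $K_3$, or if it has a pseudo-Siggers polymorphism, then it is preserved by $\min$, $\mathrm{mi}$, $\mathrm{mx}$, $\mathrm{ll}$ or one of their duals. Every finite temporal language preserved by one of these eight operations has its CSP in P.*

A finite Boolean language preserved by $\wedge$, by $\vee$ or by $x\oplus y\oplus z$ is tractable, even with constants (Schaefer 1978). A Boolean operation that depends on at least two arguments generates one of these three operations together with the two constant operations (Post 1941).

## 3 Contributions

### 3.1 Semantics: Scales as Variables

In this section, we replace the finite index set in the lexicographic model $\mathbb Q^m$ of Cohen-Solal (2026) by a dense one.

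**Definition 3.** The structure $\mathbb V$ has two sorts. Its *scales* are the rationals. Its *points* are the finitely supported functions $\mathbb Q\to\mathbb Q$. For points $x\ne y$, let $\delta(x,y)$ be the least coordinate where they differ, and let $x<y$ if $x$ is smaller there. Put $\delta(x,x)=\infty$, and
$$x=_g y\iff\delta(x,y)>g,\qquad x<_g y\iff x<y\ \text{ and }\ \delta(x,y)\le g.$$

We have $\delta(x,z)\ge\min(\delta(x,y),\delta(y,z))$. Equality holds if the two terms differ or if $x<y<z$. Two-sorted ultrametric spaces of this kind are studied by Bartoš et al. (2026).

Fix a finite set of point variables and scale variables. An *item* is a scale variable or a pair of point variables. Under an assignment $s$, its *value* is $s(g)$ or $\delta(s(x),s(y))$ respectively. The finite values are the *levels* of $s$.

**Definition 4.** A *state* consists of an ordered partition of the point variables into *blocks* and a set of *passed* scale variables. The state $\sigma*\tau$ orders each block of $\sigma$ according to $\tau$, and passes the scales passed in either state. A *step* $\sigma\to\tau$ is a pair with $\sigma\neq\tau=\sigma*\tau$. A *path* is a sequence of consecutive steps from the initial state, in which nothing is split or passed.

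The state $s^r$ orders the point variables by their granules at scale $r$ and passes the $g$ with $s(g)\le r$. The *history* of $s$ is the path formed by the states $s^r$ at the successive levels $r$ of $s$. A relation is *qualitative* if membership in it depends only on the history. A *basic language* is a finite set of qualitative relations containing the ternary relations $x<_g y$ and $x=_g y$.

All Boolean combinations of $x<_g y$, $x<y$, $g<h$, $\delta(x,y)=g$ and $\delta(x,y)<\delta(u,v)$ are qualitative. To restrict a path to a set $Y$ of variables, we restrict its states and delete repetitions.

Every path that passes all scales is a history. Indeed, choose any increasing levels for its steps. At each level, give the points any coordinates that order each current block as the step requires.

**Remark 5.** For Boolean combinations of $x<_g y$, $x<y$ and $g<h$, satisfiability in $\mathbb V$ coincides with satisfiability by rational instants and nested discrete scales. Such scales, read from coarse to fine and followed by the exact order of the instants, give a history. Conversely, given a history, place the points on the line in the right order. For each successive scale, keep the earlier cuts, cut between consecutive blocks, and add a new cut to the right of all points.

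Let $G=\mathrm{Aut}(\mathbb V)$, and let $G_0$ be the stabilizer of the scale $0$.

**Proposition 6.** *Tuples with the same history lie in the same $G$-orbit. The groups $G$ and $G_0\times G$ are extremely amenable.*

*Proof.* Let $N$ be the normal subgroup that fixes every scale. It is the automorphism group of the lexicographically ordered ultrametric Urysohn space with a countable dense set of distances. This space is homogeneous, and its finite substructures have the Ramsey property (Nguyen Van Thé 2009, Theorems 7 and 2). Moreover, $\mathrm{Aut}(\mathbb Q,<)$ acts on $\mathbb V$ by reindexing, and $G=N\rtimes\mathrm{Aut}(\mathbb Q,<)$. Given two tuples with the same history, we first match their levels and then apply an element of $N$.

The groups $N$ and $\mathrm{Aut}(\mathbb Q,<)$ are extremely amenable, and this property passes to products and extensions (Kechris, Pestov and Todorcevic 2005). Since $G_0=N\rtimes\mathrm{Aut}(\mathbb Q,<)^2$, the second claim follows. ∎

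Thus $\mathbb V$ is $\omega$-categorical, and the qualitative relations are exactly its first-order definable relations.

### 3.2 Types of Relations

In this section, we define the tractable classes. The first parameter describes which events may occur at the same level.

**Definition 7.** There are three kinds of *ties*, and each kind is one $G$-orbit:

- a *1-tie* is $x<y<z$ with $\delta(x,y)=\delta(y,z)$;
- a *2-tie* is $x<y<u<v$ with $\delta(y,u)<\delta(x,y)=\delta(u,v)$;
- a *3-tie* is $x<y$ together with the scale $\delta(x,y)$.

A subset of $\mathbb V$, or an assignment, has *rank at most $k$* if it contains no $j$-tie with $j>k$.

Every step is a *3-step*. A *2-step* either only passes scales (a *scale step*) or only splits blocks (a *point step*). A *1-step* is a 2-step that splits at most one block. A *0-step* is a 1-step that makes at most one new cut.

An assignment has rank at most $k$ exactly when its history consists of $k$-steps.

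An item is *open* in $\sigma$ if it is an unpassed scale or a pair inside a block. Let $r$ be the least value under $s$ of an open item. We put $\mathrm{next}(\sigma,s)=\sigma*s^r$. If no open item has a finite value, we put $\mathrm{next}(\sigma,s)=\sigma$. Note that $\sigma$ need not occur in the history of $s$.

**Definition 8.** A *type* consists of the following data.

- A rank $k\in\{0,1,2,3\}$.
- A *normalization*, which subdivides every step into $k$-steps. If $k\le2$, blocks are split before scales are passed. If $k\le1$, blocks are also split one at a time, in a fixed direction (left to right, or right to left). If $k=0$, the cuts in a block are also made one at a time, in a second fixed direction.
- A *selection* $\mathrm{sel}$. If $k\le 1$, it reduces a point step to the split of a single block, always the leftmost or always the rightmost block that the step splits. In all other cases it is the identity.
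- An operation $\omega$. It is $\wedge$ or $\vee$ if $k=0$, and $\mathrm{ll}$ or its dual if $k\ge1$.
- If $k\le2$, a *mode* among $\cup$, $\cap$, $\triangle$ (symmetric difference) and $\mathrm{lex}$.

A step is *good* if it is a $k$-step and, in mode lex, passes at most one scale. A path is good if all its steps are.

There are $64+32+8+2=106$ types. Fix one.

We view a constraint $C$, possibly with repeated variables, as a set of assignments to the variables occurring in it. Let $C^\circ$ be the set of its members of rank at most $k$. A path is *realized* in $C$ if it is an initial segment of the history of a member of $C^\circ$.

Let $\eta$ be a good path that is realized in $C$ and ends in $\sigma$. We encode its continuations by vectors.

- If $k\ge2$, a vector $c$ gives a rational to each point variable. If $k=3$, it also gives rationals $c(g^-)\le c(g^+)$ to each unpassed scale $g$.
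- If $k\le1$, we choose a block $B$, and $c$ is defined on $B$ only. Its entries are rationals if $k=1$, and lie in $\{0,1\}$ if $k=0$.

The state $\sigma[c]$ orders the blocks concerned according to $c$. If $k=3$, it also passes the $g$ with $c(g^-)<c(g^+)$. The *step relation* of $C$ and $\eta$ (and of $B$, if $k\le1$) consists of the vectors $c$ such that $\sigma[c]=\sigma$ or $\eta$ followed by $\sigma[c]$ is realized in $C$. It is Boolean for $k=0$ and temporal otherwise.

Finally, $\mathcal M(C,\sigma)$ consists of $\varnothing$ and of the sets of scales passed by the scale steps of the form $\sigma\to\mathrm{next}(\sigma,t)$ with $t\in C^\circ$.

**Definition 9.** A relation *has* the given type if every constraint $C$ formed from it satisfies the following conditions.

- **(C1)** The set of histories of members of $C$ is closed under normalization.
- **(C2)** Let $\eta$ be a good path realized in $C$ and ending in $\sigma$, and let $s\in C^\circ$ satisfy $\mathrm{next}(\sigma,s)\ne\sigma$. If $\mathrm{sel}(\sigma\to\mathrm{next}(\sigma,s))$ is good, then $\eta$ followed by this step is realized in $C$.
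- **(C3)** All step relations of $C$ are preserved by $\omega$.
- **(C4)** In mode $\cup$, $\cap$ or $\triangle$, each $\mathcal M(C,\sigma)$ is closed under that operation. In mode lex, for $M\in\mathcal M(C,\sigma)$ and $s\in C^\circ$, the elements of $M$ of least value under $s$ form a member of $\mathcal M(C,\sigma)$.

These conditions can be checked by enumerating histories.

### 3.3 Completeness

In this section, we show that a history can be built without backtracking when all relations have the same type.

**Theorem 10.** *If the relations of a finite language $\Gamma$ have a common type, then $\mathrm{CSP}(\Gamma)$ is in P.*

*Proof.* Call a $k$-step $\sigma\to\tau$ on the variables of the network *allowed* if, for every constraint $C$ with variable set $Y$, either $\tau|_Y=\sigma|_Y$ or $\tau|_Y=\mathrm{next}(\sigma|_Y,t)$ for some $t\in C^\circ$. The algorithm is as follows.

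1. Reject if some constraint is empty. Otherwise let $\eta$ be the path with no step.
2. While the last state $\sigma$ of $\eta$ has an allowed step, choose one. In mode lex, a scale step is chosen so that the set $M$ it passes is inclusion-minimal; if $|M|\ge2$, identify the variables of $M$ and return to 1. In all other cases, append the step to $\eta$.
3. Reject if some scale is unpassed. Otherwise accept if all blocks are singletons. Otherwise identify the variables within each block and return to 1.

*Acceptance is correct.* The path $\eta$ is good, and so are its restrictions. Since sel fixes $k$-steps, (C2) shows by induction that $\eta|_Y$ is realized in each constraint $C$. It also shows that a good step is allowed exactly when appending it keeps this invariant. On acceptance, $\eta|_Y$ cannot be extended, so it is the whole history of a member of $C$. Any assignment with history $\eta$ is therefore a solution.

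*Rejections and identifications are correct.* Normalization commutes with restriction. By (C1), a satisfiable network thus has a solution $s$ of rank at most $k$.

Suppose that $\mathrm{next}(\sigma,s)\neq\sigma$, and let $\sigma\to\tau$ be the selection of this step. It is a $k$-step. Its restriction to $Y$ either changes nothing or equals $\mathrm{sel}(\sigma|_Y\to\mathrm{next}(\sigma|_Y,s|_Y))$. If it is a scale step, $s$ itself shows that it is allowed. Otherwise it is good, and it is allowed by (C2). Hence $\mathrm{next}(\sigma,s)=\sigma$ when instruction 3 is reached. This means that all scales are passed and that $s$ is constant on each block.

Now let $M$ be chosen in instruction 2, and let $M'$ be the set of its elements of least value under $s$. Each $M'\cap Y$ is empty or is the set of elements of least value in $M\cap Y$. By (C4), passing $M'$ is allowed. Minimality gives $M'=M$, so $s$ is constant on $M$.

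*The running time is polynomial.* With $n$ variables, there are at most $n$ restarts, and each path has at most $n$ steps. It remains to find allowed steps.

For $k\le2$, the allowed scale steps are given by the nonempty sets $M$ of unpassed scales with $M\cap Y\in\mathcal M(C,\sigma|_Y)$ for all $C$. By (C4), this is a dual Horn, Horn or affine system. In mode lex it is Horn: if $t$ witnesses $M_2$ and $M_1\cap M_2\neq\varnothing$, then $M_1\cap M_2$ is the set of elements of $M_1$ of least value under $t$. We find a nonempty solution by forcing each variable in turn. In the Horn case, comparing the least solutions found gives a minimal one.

The remaining allowed steps are the $\sigma[c]\ne\sigma$ for which $c$ satisfies the step relations of all constraints. For $k\le1$, we try each block separately. Only finitely many step relations arise from $\Gamma$, and $\omega$ preserves them. We force $\sigma[c]\neq\sigma$ by trying each inequality $c(x)<c(y)$ inside a block and, if $k=3$, each inequality $c(g^-)<c(g^+)$. The resulting problems are in P by Section 2.4. A solution is obtained by fixing Boolean values, or relations $<$ and $=$, one at a time. ∎

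### 3.4 Properties of Polymorphisms

In this section, $\Gamma$ is a basic language that does not pp-construct $K_3$. We construct a type common to all its relations.

The orders on both sorts are pp-definable:
$$x<y\iff\exists g\ (x<_g y),\qquad g<h\iff\exists x,y\ (x=_g y\wedge x<_h y).$$

Let $e$ be an endomorphism and $r\in\mathbb Q$. Since $e$ preserves the basic relations, an item of value $r$ receives a value at most $e(r)$, and an item of larger value receives a value above $e(r)$. So *endomorphisms preserve strict inequalities between values*.

Let $k$ be the largest $j$ such that all endomorphisms preserve the set of $j$-ties. If there is no such $j$, let $k=0$.

**Proposition 11.** *All polymorphisms preserve the $j$-ties for $1\le j\le k$. Some endomorphism $e_0$ has an image of rank at most $k$ and acts on histories as a normalization. In particular, (C1) holds.*

*Proof.* If $e$ preserves 3-ties, then $\delta(ex,ey)=e(\delta(x,y))$ for $x\neq y$, so $e$ preserves 2-ties. If $e$ preserves 2-ties, it preserves 1-ties, because the two consecutive pairs of a 1-tie form 2-ties with one common pair far to the right. The $j$-ties form one orbit, and $x\mapsto f(\alpha_1x,\dots,\alpha_nx)$ is an endomorphism for every polymorphism $f$ and all $\alpha_i\in G$. This gives the first claim.

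Given a finite set, choose an endomorphism that maximizes the number of strict inequalities between the values of its items. If the image contained a $j$-tie with $j>k$, a further endomorphism would break that tie and keep all strict inequalities. So the image has rank at most $k$. Compactness and Theorem 1(d) give a canonical endomorphism $e_0$ whose whole image has rank at most $k$.

This map keeps the $j$-ties for $j\le k$. For each $j>k$, it breaks all $j$-ties in the same direction. In a broken 3-tie, the pair receives the smaller value, since $<_g$ is preserved. This is the description of a normalization. ∎

If $k\ge1$, we add the set of 1-ties to $\Gamma$. This is harmless, since it is pp-definable by Theorem 1(a). We compose every polymorphism chosen below with $e_0$, so that its image has rank at most $k$.

Let $\Theta$ be the set of pp-definable relations on the scales.

**Proposition 12.** *The set $\Theta$ is preserved by $\min$, $\mathrm{mi}$, $\mathrm{mx}$ or $\mathrm{ll}$. In the first three cases it is also preserved by $\mathrm{pp}$. For every binary operation preserving $\Theta$, some polymorphism of $\Gamma$ induces the same weak order on pairs of scales.*

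*Proof.* The set $\Theta$ contains $<$ and the relation
$$T(l,g,h)\iff\exists x,y,z\ (x=_g y\wedge y=_h z\wedge x<_l z)\iff l>g\ \vee\ l>h.$$
The duals of $\min$, $\mathrm{mi}$ and $\mathrm{mx}$ violate $T$ on $(1,0,2)$ and $(1,2,0)$. The dual of $\mathrm{ll}$ violates it on $(-1,-2,1)$ and $(1,2,0)$. Theorem 2 gives the first claim.

Let $o$ be $\min$, $\mathrm{mi}$ or $\mathrm{mx}$. On a finite set, $o(\alpha x,\beta y)$ induces the order of $\mathrm{pp}$, provided that the increasing maps $\alpha,\beta$ put all $\beta y$ above the $\alpha x$ with $x\le0$ and below those with $x>0$. This gives the second claim.

For finite $A\subseteq\mathbb Q$, the restrictions to $A^2$ of the binary polymorphisms of $\Gamma$ form a relation of $\Theta$, by Theorem 1(a). It contains both projections. It therefore contains the restriction of every binary operation preserving $\Theta$. We conclude by compactness. ∎

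If $\Theta$ is preserved by $\min$, $\mathrm{mi}$ or $\mathrm{mx}$, we fix one of these and choose the mode $\cup$, $\cap$ or $\triangle$ respectively. We then let $f$ be a polymorphism that induces the order of $\mathrm{pp}$. Otherwise we choose the mode lex and let $f$ induce the order of $\mathrm{ll}$. For $k=3$ the mode is discarded. Both orders are invariant under $G_0\times G$, so we may take $f$ canonical for this group.

We now show that the action of $f$ on scales almost determines its action on points. A point of $\mathbb V^2$ is a pair $u=(u_1,u_2)$ of points, and a scale of $\mathbb V^2$ is a pair of scales. An item $\alpha$ of $\mathbb V^2$ has two values $\alpha_1,\alpha_2$, one in each component. We write $f(\alpha)$ for the value of its image. For $\alpha_1\neq0$, its *position* is
$$\pi(\alpha)=\begin{cases}(1,\alpha_1)&\text{if }\alpha_1<0,\\(2,\alpha_2)&\text{if }\alpha_1>0.\end{cases}$$
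Positions are ordered lexicographically. All positions except $(2,\infty)$ are called *finite*. The first entry of a position names the *leading* component.

**Proposition 13.** *Consider items whose positions are defined.*

(a) *If $\pi(\alpha)<\pi(\beta)$, then $f(\alpha)<f(\beta)$. A pair of finite position is ordered by $f$ as in its leading component.*

(b) *Let $\rho$ be a finite position, and let $U$ be a set of points whose pairs have positions at least $\rho$. Suppose that $k\ge1$, or that the equivalence relation $\pi(u,v)>\rho$ has two classes on $U$. Then $f$ gives the same value to all pairs of $U$ of position $\rho$.*

(c) *If $k\ge2$, all pairs of a given finite position receive the same value. If $k=3$, all items of that position do.*

*Proof.* (a) For two scales, this holds by the choice of $f$.

Let $\alpha$ be a scale and $\beta$ a pair. There is a scale $\gamma$ with $\pi(\gamma)>\pi(\alpha)$, $\gamma_1<\beta_1$ and $\gamma_2<\beta_2$. Since $f$ preserves $=_g$, we get $f(\beta)>f(\gamma)>f(\alpha)$.

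Let $\alpha=\{u,v\}$ be a pair and $\beta$ a scale. Let $i$ be the leading component of $\alpha$, and say $u_i<v_i$. Change the other component of $v$ to obtain $v'$ with $u_1<v'_1$ and $u_2<v'_2$. If $i=2$, do this with $v'_1=_0v_1$. Then $\pi(u,v')=\pi(\alpha)<\pi(v,v')$. Choose a scale $\gamma$ with $\gamma_i$ slightly above $\alpha_i$ and with a large other entry, so that
$$\pi(\alpha)<\pi(\gamma)<\min(\pi(\beta),\pi(v,v')),\qquad u_j<_{\gamma_j}v'_j\quad(j=1,2).$$
Then $f(u)<_{f(\gamma)}f(v')$, and the previous case gives $f(v')=_{f(\gamma)}f(v)$. Hence $f(u)<f(v)$ and $f(\alpha)\le f(\gamma)<f(\beta)$.

For two pairs, insert a scale between their positions.

By (a) and the ultrametric inequality, the value $f(\{u,v\})$ is unchanged when $u$ is replaced by a point $u'$ with $\pi(u,u')>\pi(u,v)$. In particular, we may change the non-leading components of a pair of finite position. If these are the first components, they must stay in their granule at scale $0$.

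(b) By this replacement property, the value of a pair of position $\rho$ depends only on its two classes. If $k\ge1$, take points from three classes, and change their non-leading components so that they form a 1-tie in both components. The image is a 1-tie, so the three values agree.

(c) Change both pairs so that they are increasing in both components and have non-leading value $1$. Take a third pair with the same two values, far to the right in both components. Each of the first two forms a 2-tie with it in both components. So all three receive the same value. For $k=3$, take a scale and any pair of the same position, and change the pair so that they form a 3-tie in both components. They receive the same value. ∎

**Proposition 14.** *Conditions (C2) and (C4) hold, for a selection that depends only on $f$.*

*Proof.* *(C2).* Let $t\in C^\circ$ realize $\eta$. After applying an automorphism, the steps of $\eta$ occur at negative levels of $t$, and all other levels of $t$ are positive. Consider $f(t,s)\in C^\circ$.

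The items closed by one step of $\eta$ have a common position, and these positions increase along $\eta$. The items closed by $\sigma\to\mathrm{next}(\sigma,s)$ have the next position. By Proposition 13(a), the history of $f(t,s)$ goes through the states of $\eta$ and then through $\mathrm{next}(\sigma,s)$, possibly subdividing steps.

A good step is not subdivided. For $k=3$ and for point steps, this follows from Proposition 13(b,c). For the remaining scale steps, either $f$ acts as $\mathrm{pp}$, which ties scales of equal position, or only one scale is passed.

The remaining case is that $k\le1$ and $\sigma\to\mathrm{next}(\sigma,s)$ splits several blocks, at a level $r$ of $s$. Choose points $x<y$ in the image of $s$ with $\delta(x,y)=r$. Since $s$ has no 2-tie, all points in pairs of value $r$ agree with $x$ on the coordinates below $r$. If $k=0$, each of them is also $=_r$ to $x$ or to $y$.

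For a split block $B$, choose $z_B\in t(B)$. By Proposition 13(b), the split of $B$ occurs in $f(t,s)$ at the single level
$$\delta\bigl(f(z_B,x),f(z_B,y)\bigr).$$
These levels are distinct, because the image of $f$ has no 2-tie. The pairs $(z_B,z_{B'})$ with $B$ before $B'$ all lie in one $G_0$-orbit, and the pairs $x<y$ all lie in one $G$-orbit. By canonicity, the levels always increase from left to right or always decrease, independently of $C$, $t$ and $s$. We choose sel accordingly, and (C2) follows.

*(C4), mode lex.* Let $t$ witness a nonempty $M\in\mathcal M(C,\sigma)$, with all levels of $t$ negative. By Proposition 13(a), in $f(t,s)$ the elements of $M$ have smaller values than all other open items. The operation $\mathrm{ll}$ orders them according to $s$. So $f(t,s)$ witnesses the required subset.

*(C4), other modes.* Let $f'$ be a polymorphism inducing the order of the chosen operation $\min$, $\mathrm{mi}$ or $\mathrm{mx}$. Let $t$ and $t'$ witness nonempty sets $M$ and $M'$, both at level $0$. Choose $\varepsilon>0$ below all their positive levels. In $f'(t,t')$, the elements of $M\cup M'$ have values below $f'(\varepsilon,\varepsilon)$, and all other open items have values above it. The least value is taken exactly on $M\cup M'$ for $\min$. It is taken exactly on $M\cap M'$ for $\mathrm{mi}$, and on $M\triangle M'$ for $\mathrm{mx}$, whenever that set is nonempty. ∎

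**Proposition 15.** *Condition (C3) holds for one of the two choices of $\omega$.*

*Proof.* We build an operation $q$ that preserves all step relations, and then show that it is nontrivial.

*A polymorphism of arity six.* Take $\Delta$ and a pseudo-Siggers polymorphism $p_0$ from Theorem 1(c). Take homomorphisms $\mu\colon\Gamma\to\Delta$ and $\iota\colon\Delta\to\Gamma$, the latter with image of rank at most $k$. Let $p(x_1,\dots,x_6)=\iota p_0(\mu x_1,\dots,\mu x_6)$. Then:

> (S) For all finite tuples of points $a,b,c$ of equal length, two endomorphisms of $\Gamma$ send $p(a,b,a,c,b,c)$ and $p(b,a,c,a,c,b)$ to a common tuple.

Indeed, write these tuples as $\iota u$ and $\iota v$, where $u,v$ are the corresponding values of $p_0$. Endomorphisms of $\Delta$ preserve orbits, so $\mu\iota u=\theta\mu\iota v$ for some $\theta\in\mathrm{Aut}(\Delta)$. The endomorphisms $\iota\mu$ and $\iota\theta\mu$ give (S).

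By Theorem 1(d), we make $p$ canonical for the diagonal action of $G$ on $\mathbb V^6$. This keeps (S) and the bound on the rank. Put $e(x)=p(x,\dots,x)$. Since $p$ preserves $=_g$ and the order of scales, we have:

> (P) An item with a positive value in each of six assignments has a value above $e(0)$ in their image under $p$.

*The operation $q$.* Let $D=\{0,1\}$ if $k=0$, and $D=\mathbb Q$ otherwise. For a point $\nu$ supported on negative coordinates, let $\nu[a]$ be $\nu$ with coordinate $0$ set to $a$. For $a\in D^6$, put $p_\nu(a)=p(\nu[a_1],\dots,\nu[a_6])$. Let $d_\nu$ be the least value of $\delta$ on these points, and let $q_\nu(a)$ be the coordinate of $p_\nu(a)$ at $d_\nu$.

For $k=0$, the minimum exists because $D$ is finite. The function $q_\nu$ takes exactly two values, since the image of $p$ has no 1-tie. We rename them $0<1$.

For $k\ge1$, the points $e(\nu[l])$ with $l\in\mathbb Q$ have pairwise the same value $d$, because $e$ preserves 1-ties. If $l<a_i<r$ for all $i$, then $e(\nu[l]),\ p_\nu(a),\ e(\nu[r])$ is a 1-tie. So all points $p_\nu(a)$ agree below $d$, and $d_\nu=d$. If $l<a_i<a'_i$ for all $i$, then $e(\nu[l]),\ p_\nu(a),\ p_\nu(a')$ is a 1-tie. Hence $q_\nu$ preserves $<$.

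In both cases, $d_\nu\le\delta(e(\nu[0]),e(\nu[1]))\le e(0)$. Translation by $\nu'-\nu$ is an automorphism, so by canonicity all $q_\nu$ induce the same weak order. Let $q$ be one of them. If $k\ge2$, then $d_\nu$ does not depend on $\nu$, because $e$ preserves 2-ties.

*The operation $q$ preserves the step relations.* Let $c^1,\dots,c^6$ belong to a step relation of $C$ and $\eta$, and let $c=q(c^1,\dots,c^6)$. If $k\le1$, extend each $c^i$ by $0$ outside the chosen block.

Choose $t^i\in C^\circ$ realizing $\eta$, followed by $\sigma[c^i]$ if this differs from $\sigma$. As noted after Definition 4, we may choose levels and coordinates freely. We put the steps of $\eta$ at the same negative levels for all $i$, the extra step at level $0$, and all later steps at positive levels. We also arrange that
$$t^i(x)=_0\nu_B[c^i(x)]\quad\text{for every block }B\text{ of }\sigma\text{ and every }x\in B,$$
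with $\nu_B$ independent of $i$.

Let $t=p(t^1,\dots,t^6)\in C^\circ$. Let $d$ be the common value of $d_{\nu_B}$ for the blocks $B$ on which the step relation is defined. For $x$ in such a block, (P) gives
$$t(x)=_{e(0)}p_{\nu_B}(c^1(x),\dots,c^6(x)).$$
So these blocks are not split below level $d$ in $t$, and at level $d$ they are ordered according to $c$. If $k\le2$, all other open items have values above $d$, by (P).

If $k=3$, let $g$ be an unpassed scale and fix $\nu$. Choose points $x_i<y_i$ with
$$x_i=_0\nu[c^i(g^-)],\qquad y_i=_0\nu[c^i(g^+)],\qquad\delta(x_i,y_i)=t^i(g).$$
Their images under $p$ form a 3-tie with $t(g)$. Hence $c(g^-)\le c(g^+)$ and $t(g)\ge d$. Moreover, $t(g)=d$ exactly when $c(g^-)<c(g^+)$.

In all cases, $\sigma[c]$ equals $\sigma$ or $\mathrm{next}(\sigma,t)$. By (C2), $c$ belongs to the step relation.

*The operation $q$ is nontrivial.* Let $A\subseteq D$ be finite and contain $0$ and $1$. Apply (S) to the three tuples indexed by $(x,y,z)\in A^3$ whose entries are $\nu[x]$, $\nu[y]$ and $\nu[z]$ respectively. Endomorphisms preserve the first step in the history of a tuple of points of rank at most $k$, since either this step has two parts or 1-ties are preserved. So the two tuples in (S) have the same first step.

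Let $k=0$. If the nonconstant operation $q$ depended on only one argument, these first steps would split $\{0,1\}^3$ according to two different coordinates. Thus $q$ depends on at least two arguments. Step relations contain both constant vectors, so they are all preserved by one of $\wedge$, $\vee$ and $x\oplus y\oplus z$. The last is excluded by the step relation $\{00,01,11\}$ of $x<_g y$ at the initial state.

Let $k\ge1$. Both tuples contain $e(\nu[0])$ and $e(\nu[1])$, so their first steps occur at level $d_\nu$. Since $A$ is arbitrary, $q(x,y,x,z,y,z)$ and $q(y,x,z,x,z,y)$ induce the same weak order on $\mathbb Q^3$. By amalgamation of countable linear orders, they become equal after composition with two increasing maps $\mathbb Q\to\mathbb Q$. So $q$ is a pseudo-Siggers polymorphism of the step relations together with $<$, and Theorem 2 applies.

At the initial state, the set of 1-ties has the step relation $x=y=z\ \vee\ x<y<z$. The operations $\min$, $\mathrm{mi}$ and $\mathrm{mx}$ violate it on $(1,1,1)$ and $(0,2,3)$, and their duals violate it by symmetry. Only $\mathrm{ll}$ and its dual remain. ∎

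### 3.5 Tractable Fragments

In this section, we combine these results and apply them to intervals.

**Theorem 16.** *Let $\Gamma$ be a finite set of qualitative relations containing $x<_g y$ and $x=_g y$. If its relations have a common type, then $\mathrm{CSP}(\Gamma)$ is in P. Otherwise $\Gamma$ pp-constructs $K_3$ and $\mathrm{CSP}(\Gamma)$ is NP-complete. Given the histories in each relation, it is decidable which case holds.*

*Proof.* The first case is Theorem 10. If $\Gamma$ does not pp-construct $K_3$, Propositions 11, 14 and 15 provide a common type. If it does, the problem is NP-hard by Theorem 1(b). It is in NP because a history is a certificate. There are finitely many types, and each is checked by enumeration. ∎

This confirms the infinite-domain tractability conjecture of Bodirsky and Pinsker (see Bodirsky 2021) for these languages.

Cohen-Solal (2026) proposes the study of intervals that become points at coarse scales. For unknown scales we obtain the following.

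**Corollary 17.** *Let $\Lambda$ be a finite set of relations on intervals and scales that are qualitative in terms of the endpoints. Suppose that it contains the exact relation meets ($I^+=J^-$) and the relations $I^-=_gI^+$ and $I^-<_gI^+$. Then $\mathrm{CSP}(\Lambda)$ is in P or NP-complete.*

*Proof.* Let $\Gamma$ consist of the basic point relations and the endpoint forms of the relations of $\Lambda$. Then $\mathrm{CSP}(\Lambda)$ reduces to $\mathrm{CSP}(\Gamma)$.

Conversely, represent each point $x$ as the left endpoint of an interval $X$. We have $I=[x,y]$ exactly when $I$ meets $Y$ and some interval meets both $I$ and $X$. This expresses the endpoint forms and $x<_g y$. Finally, $x=_g y$ holds exactly when some intervals $[x,z]$ and $[y,z]$ are both points at scale $g$. Theorem 16 concludes. ∎

We now turn to Allen's algebra. For a set $\mathcal S$ of Allen relations, $\mathrm{SAT}(\mathcal S)$ is the satisfiability problem for networks with interval variables and scale variables. The constraints are point algebra relations between scales, and statements $I\ r_g\ J$ with $r\in\mathcal S$, meaning that $r$ holds at scale $g$. As in Cohen-Solal (2026), the endpoints of every interval must be distinguishable at every scale of the network.

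Let
$$\mathcal K=\{\,r,\ r\setminus\{\text{equals}\}\ :\ r\text{ pointisable}\,\}.$$

Removing *equals* gives a non-pointisable relation exactly when $r$ contains *equals*, one of *starts* and *started by*, and one of *finishes* and *finished by*. The left endpoints are then related by $\le$, by $\ge$ or freely, and likewise for the right endpoints. If both comparisons allow $<$, there are four choices for $I^+$ against $J^-$. If both allow $>$, there are four choices for $I^-$ against $J^+$. This gives $2\cdot1+6\cdot4+16=42$ relations, so $|\mathcal K|=188+42=230$.

**Theorem 18.** *Let $\mathcal S$ contain the 13 basic Allen relations. Then $\mathrm{SAT}(\mathcal S)$ is in P if $\mathcal S\subseteq\mathcal K$, and NP-complete otherwise.*

*Proof.* *Tractability.* Networks over $\mathcal K$ translate into the language
$$x\le_g y,\qquad x\neq_g y\ \vee\ u\ne_g v,\qquad g\le h,\qquad g\ne h.$$
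We check that it has a type of rank $0$, with any directions, $\omega=\wedge$ and mode $\cap$.

Normalization changes neither the order of the scales nor the partition at which a scale is passed. This gives (C1). For a nonempty constraint, a good path is realized exactly when it avoids, respectively:

- a state with $y$ before $x$ and $g$ unpassed;
- passing $g$ while $x,y$ share a block and $u,v$ share a block;
- a state with $h$ passed and $g$ unpassed;
- a step passing both $g$ and $h$.

A step to $\mathrm{next}(\sigma,s)$, or its selection, can create such a pattern only if $s$ violates the constraint. This gives (C2). Every step relation is full or is $c(x)\le c(y)$, which gives (C3). A family of subsets of a two-element set that contains $\varnothing$ is closed under intersection, which gives (C4). Theorem 10 applies.

*Hardness.* Let $r\in\mathcal S\setminus\mathcal K$. If $r$ is not ORD-Horn, the problem is NP-hard with a single scale. So assume that $r$ is ORD-Horn.

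Let $r'$ be defined by all atoms $\le$ and all disjunctions of atoms $\ne$ that are valid in $r$. The only two equalities between endpoints that can hold together are $I^-=J^-$ and $I^+=J^+$. Hence $r'\in\mathcal K$, and there is a weak order $w\in r'\setminus r$.

ORD-Horn clauses are preserved by $*$. So some $s_0\in r$ has only the equalities that are valid throughout $r$. We claim that $m=w*s_0$ belongs to $r$. Consider a defining clause of $r$. If $s_0$ satisfies one of its atoms $\neq$, then so does $m$. Otherwise its positive atom is valid in $r$, so it holds in $w$ and $s_0$, and therefore in $m$.

In addition, some $s\in r$ satisfies all equalities of $w$. Otherwise the disjunction of their negations would be valid in $r$ and would exclude $w$ from $r'$.

Since $m\ne w$, the order $w$ has an equality. Since $s\neq w$, it is not *meets*, *met by* or *equals*. After taking converses and reversing time if necessary, $w$ is *starts*. Then $m$ is *overlaps* or *during*, and $s$ is *equals* or *started by*.

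With an auxiliary interval $K$, the basic relations express three endpoint constraints:

- $I^-=_gJ^-$: both intervals start $K$ at scale $g$;
- $I^+=_gJ^+$: both intervals finish $K$ at scale $g$;
- $I^+<_gJ^+$: $I$ is during $K$ and $J$ finishes $K$ at scale $g$.

We now define the relation $U(g,h,l)\iff h<g\ \vee\ g<l$ on scales. In the solutions below, left endpoints, right endpoints and the outer endpoints of auxiliary intervals are separated at a level $\rho$ below all scales. So every interval is proper at every scale.

*Case 1: $r$ contains equals.* Use the constraints
$$I\ r_g\ J,\qquad I^-=_hJ^-,\qquad I^+<_lJ^+.$$
If $l\le g\le h$, they force *starts* at scale $g$, which is impossible. If $h<g$, realize $m$ by splitting the right endpoints at level $\rho$ and the left endpoints at level $g$. If $g<l$, take $I^-=J^-$ and split the right endpoints at level $l$, which gives *equals* at scale $g$.

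*Case 2: $r$ does not contain equals.* Then it contains *started by*. Use the constraints
$$I\ r_g\ J,\quad I^-=_hJ^-,\quad I_1\ r_l\ J_1,\quad I_1^-=_gJ_1^-,\quad I_1^+=_lJ^+,\quad J_1^+=_lI^+.$$
If $l\le g\le h$, they force both $J^+<_gI^+$ and $I^+<_lJ^+$, which is impossible. Otherwise put $I_1^+=J^+$ and $J_1^+=I^+$, split at level $\rho$. If $h<g$, realize $m$ on $(I,J)$ with left endpoints split at level $g$, and *started by* on $(I_1,J_1)$ with equal left endpoints. If $g<l$, exchange the roles of the two pairs and split at level $l$.

Thus $U$ is definable in both cases. The formula $U(g,h,l)\wedge U(g,l,h)$ says that $g$ lies outside the closed segment between $h$ and $l$. Imposing this on two of three scales says that the third lies strictly between them. So Betweenness, which is NP-complete (Opatrný 1979), reduces to $\mathrm{SAT}(\mathcal S)$. Membership in NP follows as in Theorem 16. ∎

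For example, "does not start" is the ORD-Horn relation $I^-\ne J^-\vee J^+\le I^+$, and it does not belong to $\mathcal K$.

**Remark 19.** No fixed level of local consistency can replace the algorithm of Theorem 10, even for the two basic point relations. They pp-define the relation $T$ of Proposition 12, whose CSP cannot be solved by Datalog (Bodirsky and Kára 2010b).

**Remark 20.** Nestedness is needed for tractability. Suppose that scales may be arbitrary partitions of the line into intervals. Then $\exists g\,(I^-<_gI^+\wedge J^-=_gJ^+)$ says that $I$ is not contained in $J$, which is not an ORD-Horn relation. The basic point relations alone are then NP-hard.

## 4 Conclusion

We have classified temporal reasoning with unknown nested scales for all finite qualitative languages that contain the basic relations. Every such language is either solved by one coarse-to-fine algorithm or NP-complete. For Allen's algebra, and assuming P ≠ NP, not knowing the order of the scales reduces the largest tractable class containing the basic relations from 868 relations to 230.

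We have not determined which of the 106 classes are maximal. Our results also leave open languages without the basic relations, and languages that mix scale variables with named scales such as "day".
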